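\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,hyperref}

\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\IS}{IS}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Divergence and Noise for Convex Trace Functions,\\
with Applications to Noncommutative $L^p$ Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Itakura--Saito distance between two variances goes down when the same
noise is added to both. We find all regret functions with this property that
are generated by convex trace functions. These are convex functions of
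positive definite matrices of all sizes over a finite dimensional
$C^*$-algebra that are unitarily invariant and additive over direct sums.
Each such regret is, in an essentially unique way, a least squares term plus
an Itakura--Saito distance computed in a semifinite von Neumann algebra. If
it is homogeneous of degree strictly between $0$ and $2$, it is a power
divergence, with information divergence at degree $1$. We deduce that for
$1\le p<2$ an operator space embeds completely isometrically into a
noncommutative $L^p$ space if and only if it satisfies one strong
subadditivity inequality. For $2<p<4$ the criterion is the reverse
inequality. We then show that for $1\le p<q\le2$ every noncommutative $L^q$
space embeds completely isometrically into a noncommutative $L^p$ space. In
particular the operator Hilbert space $OH$ embeds completely isometrically
into the predual of a von Neumann algebra.
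\end{abstract}

\section{Introduction}

Three measures of discrepancy keep returning in statistics and information
theory. They are squared distance, information divergence, and the
Itakura--Saito distance, which for positive numbers is
\[
\IS(x,y)=\frac xy-1-\ln\frac xy .
\]
Csisz\'ar \cite{Csiszar} derived them from axioms for inference. Each is the
regret function of a convex optimization problem. Harremo\"es
\cite{Harremoes}, extending \cite{Jiao}, proved that information divergence
is, up to a factor, the only regret that decreases under all affine self-maps
of the state space of a finite dimensional $C^*$-algebra with at least three
orthogonal states. He also pointed to an example that his theorem does not
reach. The Itakura--Saito distance lives on an unbounded set, and it
decreases when a positive number is added to both arguments.

We shall see that for matrices this example generates a whole theory. We
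consider convex functions of positive definite matrices of all sizes with
entries in a fixed finite dimensional $C^*$-algebra, and we assume unitary
invariance and additivity over direct sums. No smoothness is assumed. If the
regret decreases under addition of noise, then it is a least squares term
plus an Itakura--Saito distance in a von Neumann algebra that is built from
the regret itself. Information divergence and the power divergences appear
when a scaling symmetry is added.

The construction of the algebra lets us transfer the result to functional
analysis. A real normed space embeds isometrically into an ordinary $L^p$
space, $1\le p\le2$, exactly when $\|x\|^p$ is negative definite, and $L^q$
embeds isometrically into $L^p$ for $p<q\le2$ \cite{BDK}. We obtain
counterparts of both facts for operator spaces. For $1\le p<4$, $p\ne2$, the
criterion is a single inequality between four norms. For $1\le p<q\le2$ the
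embedding of $L^q$ into $L^p$ is completely isometric, where the embeddings
of Junge \cite{Junge} and of Junge and Parcet \cite{JP} hold up to constants.

\section{Structure of the state space}

Let $\R$ be a finite dimensional $C^*$-algebra with a faithful trace $\tr$.
A \emph{state} of size $n$ is a positive invertible element of
$M_n(\R)=M_n\otimes\R$. States are not normalized, so they form an open cone
$\Pn_n$. For $\R=\mathbb C^d$ a state is a list of $d$ covariance matrices,
and for $\R=M_d$ it is a multiple of a bipartite density matrix.

Matrices with complex entries are called \emph{scalar}, and $e_{ij}$ are the
matrix units. A linear map defined on $\R$ is applied to matrices entry by
entry. A trace is extended to matrices by summing over the diagonal. An
element $x$ of an algebra is identified with the diagonal matrix
$1\otimes x$. We write $(X;Y)$ for $X$ stacked on top of $Y$. Inner products
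are linear in the second variable.

Although the state spaces have finite dimension, general von Neumann algebras
will appear. Their traces are understood to be faithful, normal and
semifinite. We need three standard facts.

\paragraph{Hilbert algebras \cite[Part I, Ch.~5--6]{Dixmier}.}
Suppose that a $*$-algebra has an inner product with
$\langle\xi,\zeta\rangle=\langle\zeta^*,\xi^*\rangle$ and
$\langle\xi\zeta,\chi\rangle=\langle\zeta,\xi^*\chi\rangle$, that the left
multiplications $\lambda(\xi)$ are bounded, and that products span a dense
subspace. Then the von Neumann algebra generated by the $\lambda(\xi)$ has a
trace with $\tau[\lambda(\xi)^*\lambda(\zeta)]=\langle\xi,\zeta\rangle$.

\paragraph{Haagerup spaces \cite{Terp}.}
The \emph{core} of a von Neumann algebra $N$ is its crossed product $M$ by a
modular group. It has a trace $\tau$ and a dual action
$(\theta_s)_{s\in\mathbb R}$ with fixed point algebra $N$ and
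$\tau\circ\theta_s=e^{-s}\tau$. For $\alpha>0$ the space $L^\alpha(N)$
consists of the $\tau$-measurable operators $H$ with
$\theta_s(H)=e^{-s/\alpha}H$. The space $L^1(N)$ is the predual of $N$. It
has a canonical functional $\Tr$, and $\|H\|_\alpha^\alpha=\Tr|H|^\alpha$. We
have $M_n(L^\alpha(N))=L^\alpha(M_n(N))$. For positive $H\in L^\alpha(N)$,
\begin{equation}\label{eq:tail}
\tau\bigl[1_{]u,\infty[}(H)\bigr]=u^{-\alpha}\Tr H^\alpha\qquad(u>0).
\end{equation}
For positive $H\in L^1(N)$ and positive $b\in M$ with
$\int\theta_s(b)\,ds$ bounded,
\begin{equation}\label{eq:dual}
\tau\bigl[H^{1/2}bH^{1/2}\bigr]=\Tr\Bigl[H\int_{\mathbb R}\theta_s(b)\,ds\Bigr].
\end{equation}
A \emph{noncommutative $L^p$ space} means $L^p(N)$ for an arbitrary $N$.

\paragraph{Recognition of a core \cite[Ch.~X, \S2]{Takesaki}.}
Let $M$ have a trace $\tau$ and a continuous one-parameter automorphism group
with $\tau\circ\theta_s=e^{-s}\tau$. If some injective positive
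$\tau$-measurable $H$ satisfies $\theta_s(H)=e^{-s}H$, then $(M,\theta,\tau)$
is the core of the fixed point algebra. Indeed, Landstad's theorem applied to
the unitaries $H^{it}$ makes $M$ a crossed product with dual action $\theta$,
and the $\theta$-invariant weight $\tau(H\,\cdot)$ is a dual weight.

\section{Optimization}

If the payoff of each action is an affine function of the state, then the
optimal payoff $F$ is convex. We assume that $F$ is finite, and we write
$F'(\sigma;Y)$ for its one-sided derivative at $\sigma$ in the direction $Y$.
As in \cite{Harremoes}, the \emph{regret} of acting on $\sigma$ when the
state is $\rho$ is
\[
D_F(\rho,\sigma)=F(\rho)-F(\sigma)-F'(\sigma;\rho-\sigma).
\]
If $F$ is $C^2$ with Hessian $g_\rho(Y,Y')$, then
\begin{equation}\label{eq:taylor}
D_F(\sigma+Y,\sigma)=\int_0^1(1-t)\,g_{\sigma+tY}(Y,Y)\,dt.
\end{equation}

\begin{lem}\label{lem:diff}
Let $F$ and $G$ be convex on $\Pn_n$. Then $D_F\ge D_G$ if and only if $F-G$
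is convex.
\end{lem}
\begin{proof}
If $u=F-G$ is convex, then $D_F-D_G=D_u\ge0$. Conversely, assume
$D_F\ge D_G$ and restrict $u$ to a segment parametrized by $[0,1]$. Then $u$
is Lipschitz and $u(1)\ge u(t)+(1-t)u'_+(t)$. If $u$ is not convex, we can
choose the segment and subtract an affine function so that $u(0)=u(1)=0$
while $u$ is positive somewhere. Some $t$ then has $u(t)>0$ and $u'_+(t)>0$,
which gives $u(1)>0$.
\end{proof}

\begin{Definition}
A \emph{trace function} over $\R$ is a function
$F:\bigcup_{n\ge1}\Pn_n\to\mathbb R$ with
\[
F(U\rho U^*)=F(\rho),\qquad F(\rho\oplus\sigma)=F(\rho)+F(\sigma)
\]
for all states and all scalar unitaries $U$. It is convex if it is convex on
each $\Pn_n$.
\end{Definition}

Thus the choice of basis does not matter, and the payoffs of uncorrelated
blocks add up. No symmetry inside $\R$ is required.

A linear filter followed by independent noise changes a covariance matrix by
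\begin{equation}\label{eq:filter}
\Phi(\rho)=K\rho K^*+\omega .
\end{equation}
Here $K$ is a scalar $m\times n$ matrix, $\omega\in M_m(\R)$ is positive
semidefinite, and $KK^*+\omega$ is invertible. We call $\Phi$ an
\emph{attenuator} if $\|K\|\le1$.

\begin{Definition}
The regret is \emph{monotone under} $\Phi$ if
$D_F(\Phi(\rho),\Phi(\sigma))\le D_F(\rho,\sigma)$ for all $\rho,\sigma$. It
is \emph{monotone under noise} if, in every size,
\[
D_F(\rho+\omega,\sigma+\omega)\le D_F(\rho,\sigma)\qquad\text{for all }\omega\ge0 .
\]
\end{Definition}

\section{Examples}

\subsection{Least squares}

Let $|\cdot|_0$ be a Hilbert seminorm on $\R$ with $|x^*|_0=|x|_0$, and put
$|Y|_0^2=\sum_{i,j}|Y_{ij}|_0^2$. The trace function $\frac12|\rho|_0^2$ has
the regret $\frac12|\rho-\sigma|_0^2$, which we call a \emph{least squares
term}. It is monotone under attenuators because
$|KYK^*|_0\le\|K\|^2|Y|_0$.

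\subsection{Itakura--Saito distances}

\begin{Definition}
A \emph{model} $(M,\tau,\pi)$ consists of a von Neumann algebra $M$, possibly
zero, a trace $\tau$, and a completely positive map $\pi:\R\to M$ such that
$a=\pi(1)$ satisfies $a\le1$ and $\tau(a^2)<\infty$. It is \emph{minimal} if
the algebra generated by $\pi(\R)$, with no unit adjoined, is
$\sigma$-weakly dense in $M$. We put
\[
A(\rho)=1+\pi(\rho-1)=1-a+\pi(\rho).
\]
\end{Definition}

If $\rho\ge\varepsilon$ and $0<\varepsilon\le1$, then $A(\rho)\ge\varepsilon$.
Since $0\le\pi(x)\le\|x\|a$ for $x\ge0$, the range of $\pi$ lies in
$L^2(M,\tau)$ and vanishes on the kernel of $a$. So $a$ is injective in a
minimal model. For positive invertible matrices $A,B$ over $M$ we define
\[
\IS_\tau(A,B)=\tau[C-1-\ln C],\qquad C=B^{-1/2}AB^{-1/2}.
\]

\begin{Prop}\label{prop:IS}
For any model, $F(\rho)=\IS_\tau(A(\rho),1)$ is a real analytic convex trace
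function, and
\begin{align}
F'(\rho;Y)&=\tau\bigl[\pi(Y)(1-A(\rho)^{-1})\bigr],\label{eq:grad}\\
g_\rho(Y,Y')&=\tau\bigl[\pi(Y)A(\rho)^{-1}\pi(Y')A(\rho)^{-1}\bigr].\label{eq:hess}
\end{align}
Its regret is $\IS_\tau(A(\rho),A(\sigma))$. The regret is monotone under
attenuators, and under all maps \eqref{eq:filter} if $a=1$.
\end{Prop}
\begin{proof}
Put $Z=\rho-1$ and $\chi(w)=(w-\ln(1+w))/w^2$. Then
$F(\rho)=\tau[\pi(Z)\chi(\pi(Z))\pi(Z)]$ and
$1-A(\rho)^{-1}=A(\rho)^{-1}\pi(Z)$, so both sides of \eqref{eq:grad} are
finite and real analytic. For $\|Z\|<1$ they agree by differentiation of
\begin{equation}\label{eq:series}
F(1+Z)=\sum_{k\ge2}\frac{(-1)^k}{k}\,\tau\bigl[\pi(Z)^k\bigr].
\end{equation}
This proves \eqref{eq:grad}, and \eqref{eq:hess} and convexity follow. With
$V=A(\sigma)^{-1/2}\pi(Y)A(\sigma)^{-1/2}$ we have
$g_{\sigma+tY}(Y,Y)=\tau[V^2(1+tV)^{-2}]$, so \eqref{eq:taylor} gives the
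regret $\tau[V-\ln(1+V)]$, as claimed.

If $\|K\|\le1$ or $a=1$, then $A(\Phi(\rho))\ge KA(\rho)K^*$, and therefore
$B=K^*A(\Phi(\rho))^{-1}K\le A(\rho)^{-1}$. Hence
\[
g_{\Phi(\rho)}(KYK^*,KYK^*)=\tau[\pi(Y)B\pi(Y)B]\le g_\rho(Y,Y),
\]
and monotonicity follows from \eqref{eq:taylor}.
\end{proof}

\subsection{Power divergences}

Let $0<\alpha<2$, let $h:\R\to L^\alpha(N)$ be completely positive, and put
\[
\Psi_h(\rho)=\Tr h(\rho)^\alpha .
\]
This function is continuous on the closure of $\Pn_n$. For $\alpha\ne1$ the
\emph{power divergence} $D_{\alpha,h}$ is the regret of
$\Psi_h/(\alpha(\alpha-1))$, which is convex by the next proposition. For
$\alpha=1$ it is the information divergence
\[
D_{1,h}(\rho,\sigma)=\Tr\bigl[h(\rho)(\ln h(\rho)-\ln h(\sigma))-h(\rho)+h(\sigma)\bigr].
\]
Here $\ln H-\ln H'$ means $\int_0^\infty((t+H')^{-1}-(t+H)^{-1})\,dt$. If
$H'\le H\le CH'$, the integrand is positive and the integral is at most
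$\ln C$. For general $\rho,\sigma$ we compare both with a common upper bound.
We also put
\[
W_\rho(Y)=(1+h(\rho))^{-1/2}h(Y)(1+h(\rho))^{-1/2},\qquad
\kappa_\alpha=\alpha\int_0^\infty\frac{u^{1-\alpha}}{(1+u)^2}\,du .
\]

\begin{Prop}\label{prop:power}
The core of $N$ with the map $\pi=W_1$ is a model. Its regret is
$\kappa_\alpha D_{\alpha,h}$, which is homogeneous of degree $\alpha$. If
$\alpha<1$, then
\begin{equation}\label{eq:psigrad}
c_\alpha\Psi_h'(\rho;Y)=\tau[W_\rho(Y)],\qquad
c_\alpha=\frac{\kappa_\alpha}{\alpha(1-\alpha)}.
\end{equation}
\end{Prop}
\begin{proof}
By \eqref{eq:tail} we have $\tau[W_\rho(\rho)^2]=\kappa_\alpha\Psi_h(\rho)$.
In particular $a=W_1(1)\le1$ is square integrable, so we have a model. Let
$F$ be its trace function. With $c=(1+h(1))^{-1/2}$ we have
$A(\rho)=c(1+h(\rho))c$. The measurable operator
$v=A(\rho)^{-1/2}c(1+h(\rho))^{1/2}$ is invertible and $vv^*=1$. So it is
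unitary, and $A(\rho)^{-1/2}\pi(Y)A(\rho)^{-1/2}=vW_\rho(Y)v^*$. Therefore
\[
g_\rho(Y,Y)=\tau[W_\rho(Y)^2],\qquad g_\rho(\rho,\rho)=\kappa_\alpha\Psi_h(\rho).
\]
For $t=e^{-s/\alpha}$ we have $W_{t\rho}(tY)=\theta_s(W_\rho(Y))$, so
$g_{t\rho}=t^{\alpha-2}g_\rho$. Thus $F(t\rho)-t^\alpha F(\rho)$ is affine in
$\rho$. Differentiating once and twice at $t=1$ shows that
\begin{equation}\label{eq:euler}
F'(\rho;\rho)-\alpha F(\rho)\quad\text{and}\quad
\kappa_\alpha\Psi_h(\rho)-\alpha(\alpha-1)F(\rho)
\end{equation}
are affine. This identifies the regret for $\alpha\ne1$.

If $\alpha<1$, then $\tau(a)<\infty$ by \eqref{eq:tail}, and \eqref{eq:grad}
reads $F'(\rho;Y)=\tau[\pi(Y)]-\tau[W_\rho(Y)]$. So the two sides of
\eqref{eq:psigrad} differ by a term that does not depend on $\rho$. Both are
homogeneous of degree $\alpha-1$ in $\rho$, so this term is zero.

Let $\alpha=1$, so that $\kappa_1=1$. For $\rho\ge\sigma$ and $Y\ge0$ put
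$b=(1+h(\sigma))^{-1}-(1+h(\rho))^{-1}$. Then \eqref{eq:grad},
\eqref{eq:dual} and the substitution $t=e^s$ give
\[
F'(\rho;Y)-F'(\sigma;Y)=\tau\bigl[h(Y)^{1/2}b\,h(Y)^{1/2}\bigr]
=\Tr\bigl[h(Y)(\ln h(\rho)-\ln h(\sigma))\bigr].
\]
The equality of the outer terms extends to all $Y,\rho,\sigma$. The first
function in \eqref{eq:euler} has radial derivative
$g_\rho(\rho,\rho)=\Tr h(\rho)$, so it equals $\Tr h(\rho)$ plus a constant.
Hence
$D_F(\rho,\sigma)=F'(\rho;\rho)-F'(\sigma;\rho)-\Tr h(\rho)+\Tr h(\sigma)
=D_{1,h}(\rho,\sigma)$.
\end{proof}

\section{Monotonicity conditions}

Our main theorem says that there are no further examples.

\begin{thm}\label{thm:main}
Let $F$ be a convex trace function over a finite dimensional $C^*$-algebra.
The following conditions are equivalent.
\begin{itemize}
\item The regret $D_F$ is monotone under noise.
\item The regret $D_F$ is monotone under all attenuators.
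\item There are a least squares term and a model such that, in every size,
\begin{equation}\label{eq:main}
D_F(\rho,\sigma)=\tfrac12|\rho-\sigma|_0^2+\IS_\tau(A(\rho),A(\sigma)).
\end{equation}
\end{itemize}
The least squares term is unique. The model can be chosen minimal, and then
it is unique up to a trace preserving isomorphism that respects $\pi$.
\end{thm}

The third condition implies the second by the examples, and the second
contains the first. In the next three subsections we assume the first
condition and derive the third.

For $\R=\mathbb C$ a minimal model is commutative, and \eqref{eq:main} is an
integrated form of L\"owner's formula for operator monotone functions
\cite{Lowner}. In that case the link with monotone matrix divergences is due
to Lewin and Sabin \cite{LS}, and a formula of the same shape appears in
Pascoe's work on trace minmax functions \cite{Pascoe}.

\subsection{Differentiability}

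\begin{lem}\label{lem:C2}
The function $F$ is $C^2$, and $g_{\rho+\omega}(Y,Y)\le g_\rho(Y,Y)$ for
$\omega\ge0$. Its gradient $\ell$, defined by
$F'(\rho;Y)=\tr[Y\ell(\rho)]$, satisfies
\begin{equation}\label{eq:free}
\ell(U\rho U^*)=U\ell(\rho)U^*,\qquad
\ell(\rho\oplus\sigma)=\ell(\rho)\oplus\ell(\sigma).
\end{equation}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:diff}, $F-F(\cdot+\omega)$ is convex. Given $\sigma$,
choose a state $\rho\le\sigma$ where $F$ is differentiable, and put
$\omega=\sigma-\rho$. If a sum of two convex functions is differentiable at a
point, then so is each term. Hence $F$ is differentiable at $\sigma$.
Equation \eqref{eq:free} follows from the definition of a trace function. The
off-diagonal blocks vanish because of the unitary $1\oplus(-1)$.

For $\omega\ge0$ the function $\tr[\omega\ell(\cdot)]$ is a limit of the
concave functions $(F(\cdot+t\omega)-F)/t$. So $\ell$ is concave in the
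operator order, and its one-sided derivatives $\ell'(\rho;Y)$ exist and are
superadditive in $Y$. Put
$S_\pm=\frac12(\ell'(\rho;Y)\pm\ell'(\rho;-Y))$, so that $S_+\le0$. If $B$ is
a Hermitian scalar $2\times2$ matrix, then diagonalizing $B$ and using
\eqref{eq:free} gives
\[
\ell'(\rho\oplus\rho;B\otimes Y)=B\otimes S_-+|B|\otimes S_+ .
\]
Take $B_1=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and
$B_2=\left(\begin{smallmatrix}0&0\\0&-2\end{smallmatrix}\right)$. The upper
left entries of $|B_1+B_2|$ and $|B_1|+|B_2|$ are $\sqrt2$ and $1$.
Superadditivity gives $(\sqrt2-1)S_+\ge0$, so $S_+=0$. A concave function
with two-sided directional derivatives everywhere is $C^1$
\cite[\S25]{Rockafellar}. Hence $F$ is $C^2$. The inequality for $g$
expresses that $F-F(\cdot+\omega)$ is convex.
\end{proof}

\subsection{A resolvent formula}

For a rectangular matrix $X$ over $\R$ put
$\hat X=\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$. For
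$\rho\in\Pn_n$ and a column $X\in\R^n$ define
\[
Q_\rho(X)=\tfrac12\,g_{\rho\oplus1}(\hat X,\hat X).
\]
Unitary invariance gives $Q_{U\rho U^*}(UX)=Q_\rho(X)$. We also have
\begin{equation}\label{eq:Qsum}
Q_{\rho\oplus\sigma}\bigl((X;Y)\bigr)=Q_\rho(X)+Q_\sigma(Y).
\end{equation}
Indeed, a change of sign on the block $\sigma$ shows that the cross term
vanishes, and additivity of $F$ identifies the two other terms. If $\rho_1$
is an upper left block of $\rho$, then $\rho\le(\rho_1+\varepsilon)\oplus C$
for a large constant $C$. Since $Q_\rho$ is continuous and decreasing in
$\rho$, it follows that
\begin{equation}\label{eq:Qcomp}
Q_{V^*\rho V}(V^*X)\le Q_\rho(X)\qquad\text{for every scalar isometry }V.
\end{equation}

The next lemma is a variant of the several variable L\"owner theorems in
\cite{Palfia,PTD}. Its proof uses the supporting pencils of Effros and
Winkler \cite{EW} in the way P\'alfia \cite{Palfia} does.

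\begin{lem}\label{lem:resolvent}
There are a Hilbert space $\Hs$, a completely positive map
$\pi:\R\to B(\Hs)$ with $\pi(1)\le1$, and a linear map $\eta:\R\to\Hs$ such
that, with $A(\rho)=1+\pi(\rho-1)$,
\begin{equation}\label{eq:resolvent}
Q_\rho(X)=\langle\eta(X),A(\rho)^{-1}\eta(X)\rangle
\qquad\text{for all }n,\rho,X.
\end{equation}
\end{lem}
\begin{proof}
For a positive definite scalar matrix $B$ put
\[
\tilde Q(B,\rho,X)=Q_{B^{-1/2}\rho B^{-1/2}}(B^{-1/2}X).
\]
If $K$ is surjective, then $B^{1/2}K^*(KBK^*)^{-1/2}$ is an isometry, so
\eqref{eq:Qcomp} gives
\begin{equation}\label{eq:QK}
\tilde Q(KBK^*,K\rho K^*,KX)\le\tilde Q(B,\rho,X).
\end{equation}
With $K=(1\ \ 1)$ and \eqref{eq:Qsum} we see that $\tilde Q$ is subadditive.
It is also positively homogeneous, so it is convex.

Fix $(\rho_0,X_0)$ of size $m$. In this size $\tilde Q$ has a linear minorant
$2\re\lambda(X)-\mu(\rho)-\nu(B)$ that touches it at $(1,\rho_0,X_0)$. The
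functionals $\mu$ and $\nu$ are positive because $\tilde Q(B,\rho,0)=0$. Let
$(\rho,X)$ have size $n$ and let $K$ be any scalar $m\times n$ matrix. Apply
\eqref{eq:QK} to the triple $(1,\rho\oplus1,(X;0))$ of size $n+m$ and the
matrix $(K\ \ \varepsilon1)$, and let $\varepsilon\to0$. We get
\begin{equation}\label{eq:support}
Q_\rho(X)\ge2\re\lambda(KX)-\mu(K\rho K^*)-\nu(KK^*),
\end{equation}
with equality for $(\rho_0,X_0)$ and $K=1$.

For scalar rows $v,w$ of length $m$ define
\begin{gather*}
\langle v,w\rangle=\nu(v^*w)+\mu(v^*w\otimes1),\\
\langle v,\pi(x)w\rangle=\mu(v^*w\otimes x),\qquad
\langle v,\eta(x)\rangle=\lambda(v^*\otimes x).
\end{gather*}
After division by the null vectors, $\pi$ is a completely positive map with
$\pi(1)\le1$. The case $n=1$, $\rho=1$ of \eqref{eq:support} shows that
$\eta$ is well defined and that $\|\eta(x)\|^2\le Q_1(x)$. If $v$ is the list
of rows of $K^*$, the right side of \eqref{eq:support} is
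$2\re\langle v,\eta(X)\rangle-\langle v,A(\rho)v\rangle$. Maximizing over $v$
gives ``$\ge$'' in \eqref{eq:resolvent} for all pairs, with equality for
$(\rho_0,X_0)$.

Both sides of \eqref{eq:resolvent} are additive over direct sums. So if
$(\rho_0,X_0)$ is the direct sum of a finite set of pairs, equality holds for
each of them. Now take the ultraproduct of the resulting triples
$(\Hs,\pi,\eta)$ along an ultrafilter that refines the order filter on the
finite sets of pairs. Our bounds on $\pi(x)$, $\eta(x)$ and $A(\rho)^{-1}$ do
not depend on the finite set, so the ultraproduct satisfies
\eqref{eq:resolvent} everywhere.
\end{proof}

\subsection{Construction of the trace}

Formula \eqref{eq:resolvent} involves vectors and no trace. The trace comes
from the fact that $\ell$ is a gradient, in the spirit of the theory of
cyclic gradients \cite{Voiculescu}.

Let $\rho\in\Pn_n$ and $Z=\rho-1$. We claim that for all $Y\in M_n(\R)$
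\begin{equation}\label{eq:ell}
\tr\bigl[Y^*(\ell(\rho)-\ell(1))\bigr]
=\sum_{j=1}^n\langle\eta(Y_j),A(\rho)^{-1}\eta(Z_j)\rangle,
\end{equation}
where $Y_j$ and $Z_j$ are the columns. Conjugate $\rho\oplus1\in\Pn_{2n}$ by
the rotation
$\left(\begin{smallmatrix}\cos t&-\sin t\\ \sin t&\cos t\end{smallmatrix}\right)$.
The derivative at $t=0$ is $\hat Z$, so \eqref{eq:free} gives
\[
g_{\rho\oplus1}(\hat Y,\hat Z)=2\re\tr\bigl[Y^*(\ell(\rho)-\ell(1))\bigr].
\]
The argument for \eqref{eq:Qsum} shows that
$g_{\rho\oplus1}(\hat Y,\hat Y)=2\sum_jQ_\rho(Y_j)$. By polarization the two
sides of \eqref{eq:ell} have the same real part. Replacing $Y$ by $iY$ proves
the claim.

For $k\ge2$ define a multilinear form on $\R$ by
\[
L(x_1,\dots,x_k)=\langle\eta(x_1^*),\pi(x_2)\cdots\pi(x_{k-1})\eta(x_k)\rangle .
\]

\begin{lem}\label{lem:cyclic}
The form $L$ is invariant under cyclic permutations.
\end{lem}
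\begin{proof}
Extend $L$ to matrices by
$L(Z^1,\dots,Z^k)=\sum L(Z^1_{i_1i_2},Z^2_{i_2i_3},\dots,Z^k_{i_ki_1})$. For
self-adjoint $Y,Z$ with $\|Z\|<1$, Equation \eqref{eq:ell} gives
\[
F'(1+Z;Y)-F'(1;Y)=\sum_{k\ge2}(-1)^kL(Y,Z,\dots,Z),
\]
where the $k$th term has $k$ arguments. By integration along rays, the term
of degree $k$ in $F(1+Z)$ is $(-1)^kL(Z,\dots,Z)/k$. We differentiate this in
the direction $Y$ and compare terms of equal degree, which gives
\[
k\,L(Y,Z,\dots,Z)=L(Y,Z,\dots,Z)+L(Z,Y,\dots,Z)+\dots+L(Z,\dots,Z,Y).
\]
Both sides are complex polynomials, so this holds for all $Y$ and $Z$. Take
$n=k$, $Y=e_{12}\otimes x_1$ and $Z=\sum_{i=2}^ke_{i,i+1}\otimes x_i$, with
indices modulo $k$. The identity then says that $L(x_1,\dots,x_k)$ equals its
average over the cyclic permutations.
\end{proof}

Let $T=\bigoplus_{k\ge1}\R^{\otimes k}$ be the tensor algebra without unit,
with the involution
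$(x_1\otimes\dots\otimes x_k)^*=x_k^*\otimes\dots\otimes x_1^*$. Extend $\pi$
to a $*$-representation of $T$, and extend $\eta$ by
$\eta(w\otimes x)=\pi(w)\eta(x)$. Then
$\langle\eta(v),\eta(w)\rangle=L(v^*w)$. The closure of $\eta(T)$ reduces
$\pi$, so we may assume that it is all of $\Hs$. By Lemma~\ref{lem:cyclic},
$J\eta(w)=\eta(w^*)$ defines an antiunitary involution.

Let $\Hs_1$ be the closed span of the vectors $\eta(vw)=\pi(v)\eta(w)$, and
let $\Hs_0$ be its orthogonal complement. Both are invariant under $J$, and
$\pi$ vanishes on $\Hs_0$. Write $\eta=\eta_0+\eta_1$ accordingly. Then
$|x|_0=\|\eta_0(x)\|$ defines a least squares term. On $\eta_1(T)$ we use the
involution $J$ and the product $\eta_1(v)\eta_1(w)=\eta_1(vw)$. The product
is well defined because
\[
\eta_1(vw)=\pi(v)\eta_1(w)=J\pi(w^*)J\eta_1(v).
\]
The axioms of a Hilbert algebra hold because $J$ is antiunitary, $\pi$ is a
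bounded $*$-representation, and products are total in $\Hs_1$. So the von
Neumann algebra $M$ generated by $\pi(T)$ on $\Hs_1$ has a trace with
\[
\tau[\pi(v)^*y\,\pi(w)]=\langle\eta_1(v),y\,\eta_1(w)\rangle .
\]
This holds first for $y\in\pi(T)+\mathbb C1$, and then for all $y\in M$ by
normality. Thus $(M,\tau,\pi)$ is a minimal model. For self-adjoint $Y$,
Equation \eqref{eq:ell} becomes
\[
F'(\rho;Y)-F'(1;Y)=\sum_{i,j}\langle\eta_0(Y_{ij}),\eta_0(Z_{ij})\rangle
+\tau\bigl[\pi(Y)A(\rho)^{-1}\pi(Z)\bigr].
\]
By \eqref{eq:grad}, the function
$F(\rho)-\frac12|\rho-1|_0^2-\IS_\tau(A(\rho),1)$ has constant derivative on
$\Pn_n$. This proves \eqref{eq:main}.

\subsection{Uniqueness}

Assume \eqref{eq:main}. As $t\to\infty$, the operator $A(t1)^{-1}$ decreases
to the kernel projection of $a$, which annihilates $\pi(\R)$. By
\eqref{eq:hess} and normality,
\begin{equation}\label{eq:infty}
|Y|_0^2=\lim_{t\to\infty}g_{t1}(Y,Y).
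\end{equation}
So the regret determines the least squares term. By \eqref{eq:series} it then
determines the polynomials $\tau[\pi(Z)^k]$ for $k\ge2$. For
$Z=\sum_{i=1}^ke_{i,i+1}\otimes x_i$, with indices modulo $k$, we have
\begin{equation}\label{eq:moments}
\tau[\pi(Z)^k]=k\,\tau[\pi(x_1)\cdots\pi(x_k)],
\end{equation}
so these moments are determined as well.

In a minimal model, $\pi(T)$ is dense in $L^2(M,\tau)$. Indeed, if $\xi$ is
orthogonal to $\pi(T)$, then $\tau[\xi^*ya]=0$ for all $y\in\pi(T)$, hence
for all $y\in M$. So $a\xi^*=0$ and $\xi=0$. For two minimal models with the
same moments, $\pi(w)\mapsto\tilde\pi(w)$ therefore extends to a unitary
between the $L^2$ spaces. It intertwines the left multiplications and gives
an isomorphism $\gamma:M\to\tilde M$ with $\gamma\circ\pi=\tilde\pi$. For
$y\ge0$ and $b=1-(1-a)^j\in\pi(T)$ we have
$\tilde\tau[\gamma(byb)]=\tau[byb]$. As $j\to\infty$ the element $b$
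increases to $1$, so $\tilde\tau\circ\gamma=\tau$. This completes the proof
of Theorem~\ref{thm:main}. \qed

\subsection{Homogeneity}

\begin{thm}\label{thm:hom}
Let $F$ be a convex trace function whose regret is monotone under noise and
not identically zero. Assume that
$D_F(t\rho,t\sigma)=t^\alpha D_F(\rho,\sigma)$ for all $t>0$. Then
$0\le\alpha\le2$, and the following hold.
\begin{itemize}
\item If $\alpha=0$, then $D_F(\rho,\sigma)=\IS_\tau(\pi(\rho),\pi(\sigma))$
for a finite trace $\tau$ and a unital completely positive map $\pi$.
\item If $0<\alpha<2$, then $D_F=D_{\alpha,h}$ for some von Neumann algebra
$N$ and some completely positive map $h:\R\to L^\alpha(N)$.
\item If $\alpha=2$, then $D_F$ is a least squares term.
\end{itemize}
\end{thm}
\begin{proof}
Take the minimal model. We have $g_{t\rho}=t^{\alpha-2}g_\rho$, and this
decreases in $t$, so $\alpha\le2$. If $\alpha=2$, then \eqref{eq:infty} gives
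$g_1(1,1)=|1|_0^2$, so $\tau(a^2)=0$ and $M=0$. If $\alpha<2$, then
\eqref{eq:infty} shows that the least squares term vanishes. Put
$A_t=1-a+ta$. Then
\[
\tau\bigl[(taA_t^{-1})^2\bigr]=t^2g_{t1}(1,1)=t^\alpha\tau(a^2).
\]
The function $tx/(1-x+tx)$ is strictly increasing in $t$ for $0<x<1$. Hence
$\alpha\ge0$, and $\alpha=0$ forces $a=1$, which is the first case.

Let $0<\alpha<2$. Letting $t\to0$ shows that $1-a$ is injective. Its inverse
is $\tau$-measurable because $\tau(a^2)<\infty$. Define
\[
h(x)=(1-a)^{-1/2}\pi(x)(1-a)^{-1/2},\qquad
\pi_t(x)=t\,A_t^{-1/2}\pi(x)A_t^{-1/2}.
\]
We have $1+\pi_t(\rho-1)=A_t^{-1/2}A(t\rho)A_t^{-1/2}$. By \eqref{eq:hess},
the model $(M,t^{-\alpha}\tau,\pi_t)$ has the Hessian
$t^{2-\alpha}g_{t\rho}=g_\rho$. It is minimal, because $\pi_t(1)$ is
injective and $a$ is a function of $\pi_t(1)$. Uniqueness gives an
automorphism $\gamma_t$ of $M$ with $\gamma_t\circ\pi=\pi_t$ and
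$\tau\circ\gamma_t=t^\alpha\tau$. Since $\gamma_t(1-a)=(1-a)A_t^{-1}$, its
extension to measurable operators satisfies
\[
\gamma_t(h(x))=t\,h(x).
\]
We can recover $\pi$ from $h$ as $\pi=W_1$, so
$\gamma_t\gamma_{t'}=\gamma_{tt'}$. The unitaries $t^{-\alpha/2}\gamma_t$ of
$L^2(M,\tau)$ implement this group, and they are strongly continuous on the
dense subspace $\pi(T)$. So $\theta_s=\gamma_{\exp(-s/\alpha)}$ is a
continuous group with $\tau\circ\theta_s=e^{-s}\tau$.

The operator $H=h(1)^\alpha$ is injective and $\theta_s(H)=e^{-s}H$. Hence
$M$ is the core of the fixed point algebra $N$, and $h$ maps $\R$ into
$L^\alpha(N)$. Proposition~\ref{prop:power} gives
$D_F=\kappa_\alpha D_{\alpha,h}$, and we absorb the constant into $h$.
\end{proof}

\section{Applications}

\subsection{Statistics}

In a variance component model several traits are measured on a group of
individuals. The data are centered Gaussian with covariance
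$\sum_{i=1}^d\Sigma_i\otimes G_i$. The matrices $\Sigma_i$ are the
parameters, and the positive matrices $G_i$ describe the design. After
whitening we may assume $\sum_iG_i=1$. For circular complex Gaussians, the
information divergence between two parameter values is
\begin{equation}\label{eq:design}
\IS_\tau\Bigl(\sum_i\Sigma_i\otimes G_i,\ \sum_i\Sigma_i'\otimes G_i\Bigr),
\end{equation}
where $\tau$ is the matrix trace.

\begin{cor}
The regret of a convex trace function over $\mathbb C^d$ is monotone under
all maps \eqref{eq:filter} if and only if it has the form \eqref{eq:design},
where the $G_i$ are positive elements with sum $1$ in a von Neumann algebra
with a finite trace $\tau$.
\end{cor}
\begin{proof}
The maps $\rho\mapsto t\rho$ are reversible, so monotonicity makes the regret
homogeneous of degree $0$. Apply Theorem~\ref{thm:hom}. The converse is
contained in Proposition~\ref{prop:IS}.
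\end{proof}

\begin{Example}
Finite designs do not suffice, even approximately. By \cite{MIP} there is a
finite list of self-adjoint elements in a von Neumann algebra with a tracial
state whose moments are not limits of normalized moments of matrices. After
rescaling, shifting and adding one element, we may assume that they are
positive with sum $1$. Suppose that their regret \eqref{eq:design} were a
pointwise limit of regrets of matrix designs, with traces $\tau_j$ that are
multiples of the matrix trace. The value at the pair $(2,1)$ gives
$\tau_j(1)\to1$. By Vitali's theorem the coefficients in \eqref{eq:series}
converge, and by \eqref{eq:moments} so do the moments. This is a
contradiction.
\end{Example}

\subsection{Strong subadditivity}

We say that $F$ is \emph{supermodular} if
\[
F(\rho+\omega+\omega')+F(\rho)\ge F(\rho+\omega)+F(\rho+\omega')
\qquad(\rho\in\Pn_n,\ \omega,\omega'\ge0).
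\]
For a $C^1$ function this means that $F'(\rho;\omega)$ increases with $\rho$.
The first half of the next proof is a finite difference version of the
standard argument that operator monotone functions are concave \cite{HP}.

\begin{lem}\label{lem:super}
A continuous supermodular trace function that is homogeneous of degree
$\alpha<2$ is convex, and its regret is monotone under noise.
\end{lem}
\begin{proof}
Put $\Delta_\omega(\rho)=F(\rho)-F(\rho-\omega)$ when $\rho-\omega$ is a
state. By supermodularity this is increasing in $\rho$ and subadditive in
$\omega$. Let
$\omega_\pm=\frac12\left(\begin{smallmatrix}\omega&\pm\omega\\ \pm\omega&\omega\end{smallmatrix}\right)$.
These add up to $\omega\oplus\omega$, and the unitary $1\oplus(-1)$
interchanges them. Therefore
\[
\Delta_\omega(\rho_0)+\Delta_\omega(\rho_1)
=\Delta_{\omega\oplus\omega}(\rho_0\oplus\rho_1)
\le2\Delta_{\omega_+}(\rho_0\oplus\rho_1).
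\]
A rotation takes $\omega_+$ to $\omega\oplus0$, and it takes
$\rho_0\oplus\rho_1$ to a matrix with upper left block
$\bar\rho=(\rho_0+\rho_1)/2$. That matrix is at most
$(\bar\rho+\varepsilon)\oplus C$ for large $C$, so the right side is at most
$2\Delta_\omega(\bar\rho+\varepsilon)$. By continuity $\Delta_\omega$ is
concave. In other words, $F-F(\cdot+\omega)$ is convex.

By Lemma~\ref{lem:diff} it remains to show that $F$ is convex. We have just
seen that second differences of $F$ decrease as the base point increases. So
with $\varphi(t)=F(1+tY)$ and $s$ large,
\[
F(\rho+Y)+F(\rho-Y)-2F(\rho)\ge
s^\alpha\bigl(\varphi(1/s)+\varphi(-1/s)-2\varphi(0)\bigr).
\]
Choose $c$ with $Y+c\ge0$. The function $\psi(u)=F(1+u(Y+c))$ is convex near
$0$ by supermodularity, and $\varphi(t)=(1-ct)^\alpha\psi(t/(1-ct))$.
Replacing $\psi$ by a supporting line at $0$ gives a smooth minorant of
$\varphi$ that touches it at $0$. Hence the right side is at least a constant
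times $-s^{\alpha-2}$, which tends to $0$.
\end{proof}

From now on $\R=M_d$. Let $x_1,\dots,x_d$ be vectors and let
$X=\sum_ib_i\otimes x_i$, where the $b_i$ are scalar $m\times n$ matrices.
The \emph{Gram matrix} of these coefficients is
\[
\rho=\sum_{i,j}b_i^*b_j\otimes e_{ij}\in M_n(M_d).
\]
Every positive semidefinite element arises in this way, and stacking matrices
adds their Gram matrices. For $y_1,\dots,y_d\in L^{2\alpha}(N)$ the map
$h(e_{ij})=y_i^*y_j$ is completely positive, and
\begin{equation}\label{eq:gram}
\Bigl\|\sum_ib_i\otimes y_i\Bigr\|_{2\alpha}^{2\alpha}=\Psi_h(\rho).
\end{equation}

\begin{Prop}\label{prop:bridge}
Let $0<\alpha<2$ and $\alpha\ne1$. Let $\Psi$ be a continuous trace function
over $M_d$ that is homogeneous of degree $\alpha$. Then $\Psi/(\alpha-1)$ is
supermodular if and only if $\Psi=\Psi_h$, where $h(e_{ij})=y_i^*y_j$ for
some $y_1,\dots,y_d$ in a noncommutative $L^{2\alpha}$ space.
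\end{Prop}
\begin{proof}
The expression \eqref{eq:hess} is non-negative for $Y,Y'\ge0$, so
$\Psi_h/(\alpha-1)$ is supermodular by Proposition~\ref{prop:power}.
Conversely, apply Lemma~\ref{lem:super} and Theorem~\ref{thm:hom} to
$\Psi/(\alpha(\alpha-1))$. We get a completely positive
$h:M_d\to L^\alpha(N)$ such that $\Psi-\Psi_h$ is affine, with $h=0$ if the
regret vanishes. By homogeneity $\Psi=\Psi_h$. The matrix $H=[h(e_{ij})]$ is
positive, and $y_i=H^{1/2}e_{i1}\in L^{2\alpha}(M_d(N))$ satisfies
$y_i^*y_j=e_{11}\otimes h(e_{ij})$. The factor $e_{11}$ does not change
$\Psi_h$.
\end{proof}

\begin{thm}\label{thm:Lp}
Let $1\le p<2$ and let $E$ be a complex vector space. Suppose that the
rectangular matrices over $E$ carry norms such that
\begin{equation}\label{eq:norms}
\|VXW^*\|=\|X\|,\qquad\|X\oplus Y\|^p=\|X\|^p+\|Y\|^p
\end{equation}
for all scalar isometries $V,W$. Then the following conditions are
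equivalent.
\begin{itemize}
\item There are a von Neumann algebra $N$ and a linear map $j:E\to L^p(N)$
with $\|j(X)\|_p=\|X\|$ for all matrices $X$ over $E$.
\item For all matrices $X,Y,Z$ over $E$ with the same number of columns,
\begin{equation}\label{eq:SSA}
\left\|\begin{pmatrix}X\\Y\\Z\end{pmatrix}\right\|^p+\|Z\|^p\le
\left\|\begin{pmatrix}X\\Z\end{pmatrix}\right\|^p+
\left\|\begin{pmatrix}Y\\Z\end{pmatrix}\right\|^p .
\end{equation}
\end{itemize}
For $2<p<4$ the same holds with \eqref{eq:SSA} reversed.
\end{thm}
\begin{proof}
First let $E$ have a basis $x_1,\dots,x_d$. If two matrices over $E$ have the
same Gram matrix, then after adding zero rows they differ by a scalar unitary
on the left. So $\Psi(\rho)=\|X\|^p$ is a well defined function of the Gram
matrix of $X$. It is continuous, since the coefficients of $X$ can be read
off from $\rho^{1/2}$. It is homogeneous of degree $\alpha=p/2$, and it is a
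trace function by \eqref{eq:norms}. By continuity, the second condition says
that $\Psi/(\alpha-1)$ is supermodular. The equivalence now follows from
Proposition~\ref{prop:bridge} and \eqref{eq:gram}.

Inequality \eqref{eq:SSA} involves only finitely many vectors, so it is
necessary in general. For sufficiency choose a map $j_i:E_i\to L^p(N_i)$ for
every finite dimensional subspace $E_i$, and put
$N_0=B(\ell^2)\,\overline\otimes\,\bigoplus_iN_i$. Send $x$ to
$(e_{11}\otimes j_i(x))_i$ in the ultrapower of $L^p(N_0)$ along an
ultrafilter that refines the order filter. By Raynaud's theorem
\cite{Raynaud} this ultrapower is isometric, as an $N_0$-bimodule, to
$L^p(\mathcal N)$ for a von Neumann algebra $\mathcal N$ that contains $N_0$
as a $C^*$-subalgebra. Multiplication by the matrix units of $B(\ell^2)$
shows that our map into $L^p(e_{11}\mathcal Ne_{11})$ preserves the norms of
all matrices.
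\end{proof}

For Schatten classes the inequality itself is known \cite{AHP,FG}. The point
of the theorem is that it is also sufficient. For $p=1$ the number
$\|j(X)\|_1$ is the optimal payoff when the actions are the contractive
matrices over $N$. So \eqref{eq:SSA} decides from the optimal payoffs alone
whether the actions can be taken from a von Neumann algebra.

We recall some facts about an operator space $E$ from \cite[Ch.~1]{Pisier}.
The Schatten norm of $X\in M_n(E)$ is
\begin{equation}\label{eq:pisier}
\|X\|_{S_p(E)}=\inf\bigl\{\|B_1\|_{2p}\|Y\|_{M_n(E)}\|B_2\|_{2p}:X=B_1YB_2\bigr\},
\end{equation}
where the scalar matrices $B_1,B_2$ may be taken positive definite.
Rectangular matrices are padded with zeros. These norms satisfy
\eqref{eq:norms}, and a linear map is a complete isometry exactly when it
preserves all of them. For the standard operator space structure of $L^p(N)$
they are the norms of $L^p(M_n(N))$ \cite{JRX}. So Theorem~\ref{thm:Lp} has
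the following form.

\begin{cor}\label{cor:os}
For $1\le p<2$ an operator space $E$ embeds completely isometrically into a
noncommutative $L^p$ space if and only if the norm of $S_p(E)$ satisfies
\eqref{eq:SSA}. For $2<p<4$ the condition is the reverse inequality.
\end{cor}

\subsection{Embedding of $L^q$ into $L^p$}

Junge \cite{Junge} proved that $OH$ embeds completely isomorphically into the
predual of a von Neumann algebra, and Haagerup and Musat \cite{HM} obtained
the constant $\sqrt2$. Junge and Parcet \cite{JP} embedded noncommutative
$L^q$ completely isomorphically into noncommutative $L^p$ for
$1\le p<q\le2$. We remove the constants by showing that strong subadditivity
survives an optimization over scalar matrices.

\begin{lem}\label{lem:side}
Let $0<q\le2$, $r>0$ and $1/s=1/q+1/(2r)$. Let $E\subseteq L^q(N)$ have
finite dimension. Then there is a linear map $j$ from $E$ to a noncommutative
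$L^s$ space such that, for every matrix $X$ over $E$,
\[
\|j(X)\|_s=\inf_B\|XB^{-1}\|_q\,\|B\|_{2r},
\]
where $B$ runs through the positive definite scalar matrices.
\end{lem}
\begin{proof}
We may assume $E\ne0$. Choose a basis $y_1,\dots,y_d$, write
$X=\sum_ib_i\otimes y_i$, and let $\rho$ be the Gram matrix. If $q=2$ we take
the basis orthonormal. By H\"older's inequality and its equality case the
infimum is then $\|(\sum_ib_i^*b_i)^{1/2}\|_s$, so we can take
$j(y_i)=e_{i1}\in M_d$.

Now let $\alpha=q/2<1$ and $h(e_{ij})=y_i^*y_j$. For positive definite scalar
matrices $\delta$ put
\[
G(\rho,\delta)=c_\alpha\Psi_h(\delta^{-1/2}\rho\,\delta^{-1/2})+\tfrac1r\tr\delta^r,
\qquad\Psi(\rho)=\inf_\delta G(\rho,\delta).
\]
With $\delta=B^2$ we have
$G=c_\alpha\|XB^{-1}\|_q^q+\frac1r\|B\|_{2r}^{2r}$. Minimizing first over
multiples of $B$ shows that $\Psi(\rho)$ is a positive constant times the
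$s$th power of the infimum in the lemma. So $\Psi$ is homogeneous of degree
$s/2<1$. It is increasing and upper semicontinuous, so its boundary values
are $\lim_{\varepsilon\downarrow0}\Psi(\rho+\varepsilon)$. By
Proposition~\ref{prop:bridge} and \eqref{eq:gram} it is enough to show that
$-\Psi$ is a continuous supermodular trace function on the open cones.

If $\rho\ge\varepsilon$, then
$\Psi_h(\delta^{-1/2}\rho\,\delta^{-1/2})\ge\varepsilon^\alpha\tr(\delta^{-\alpha})\Tr h(1)^\alpha$.
Hence the infimum is attained, and the minimizers stay in a compact set when
$\rho$ does. We now compute both partial derivatives of the smooth function
$G$. Put $H=h(\rho)$. For $Y\ge0$, Equation \eqref{eq:psigrad} and
$\tau[zz^*]=\tau[z^*z]$ give
\begin{equation}\label{eq:drho}
\partial_\rho G(\rho,\delta)[Y]=\tau\bigl[h(Y)^{1/2}(\delta+H)^{-1}h(Y)^{1/2}\bigr].
\end{equation}
In terms of $\beta=\delta^{-1}$, the first term of $G$ is
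$c_\alpha\Tr(H^{1/2}\beta H^{1/2})^\alpha$. We apply \eqref{eq:psigrad} to
the completely positive map $\beta\mapsto H^{1/2}\beta H^{1/2}$. The
derivative in a direction $S\ge0$ is $\tau[S^{1/2}PS^{1/2}]$, where
\begin{align*}
P&=H^{1/2}(1+H^{1/2}\delta^{-1}H^{1/2})^{-1}H^{1/2}\\
&=H-H(\delta+H)^{-1}H=\delta-\delta(\delta+H)^{-1}\delta .
\end{align*}
The last two expressions show that $P$ increases with $\delta$ and with $H$,
and that it is jointly homogeneous of degree $1$. The scalar matrix
$\Gamma(\rho,\delta)=[\tau(P_{ij})]$ therefore increases in both variables
and is jointly homogeneous of degree $1$. The derivative of
$\frac1r\tr\beta^{-r}$ in the direction $S$ is $-\tr[S\delta^{r+1}]$. So every
minimizer satisfies
\begin{equation}\label{eq:fixed}
\delta^{r+1}=\Gamma(\rho,\delta).
\end{equation}

Let $\rho\le\rho'$ have minimizers $\delta$ and $\delta'$, and let $\lambda$
be the least number with $\delta\le\lambda\delta'$. If $\lambda>1$, then
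\[
\delta^{r+1}=\Gamma(\rho,\delta)\le\Gamma(\lambda\rho',\lambda\delta')
=\lambda(\delta')^{r+1}.
\]
Since $t^{1/(r+1)}$ is operator monotone, we get
$\delta\le\lambda^{1/(r+1)}\delta'$, which contradicts the choice of
$\lambda$. Hence $\delta\le\delta'$. The case $\rho=\rho'$ shows that the
minimizer $\delta(\rho)$ is unique, and so it is continuous and increasing in
$\rho$.

By uniqueness $\delta(\rho\oplus\sigma)$ commutes with $1\oplus(-1)$, so it
is block diagonal and $\Psi$ is a trace function. By the envelope theorem
$\Psi$ is $C^1$, and $\Psi'(\rho;Y)$ is given by \eqref{eq:drho} with
$\delta=\delta(\rho)$. Both $\delta(\rho)$ and $H$ increase with $\rho$, so
$\Psi'(\rho;Y)$ decreases for $Y\ge0$. Thus $-\Psi$ is supermodular.
\end{proof}

\begin{thm}\label{thm:embed}
Let $1\le p<q\le2$. For every von Neumann algebra $N$ there are a von Neumann
algebra $\tilde N$ and a complete isometry from $L^q(N)$ into
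$L^p(\tilde N)$. In particular $OH$ embeds completely isometrically into the
predual of a von Neumann algebra.
\end{thm}
\begin{proof}
Let $1/p=1/q+1/r$. Every positive definite matrix can be factored as
$B=B'B''$ with commuting positive factors and
$\|B\|_{2p}=\|B'\|_{2r}\|B''\|_{2q}$. Together with H\"older's inequality and
\eqref{eq:pisier} this gives
\begin{equation}\label{eq:twosided}
\|X\|_{S_p(L^q(N))}=\inf_{B_1,B_2}\|B_1\|_{2r}\,\|B_1^{-1}XB_2^{-1}\|_q\,\|B_2\|_{2r}.
\end{equation}
Let $E\subseteq L^q(N)$ have finite dimension, and let $j$ be given by
Lemma~\ref{lem:side}. For matrices $X$ over $E$, the right side of
\eqref{eq:twosided} equals $\inf_{B_1}\|j(X)^*B_1^{-1}\|_s\|B_1\|_{2r}$.
Since $1/p=1/s+1/(2r)$, we can apply the lemma once more, to the space of
adjoints of elements of $j(E)$. We get a map $j'$ into a noncommutative $L^p$
space for which this infimum is $\|j'(j(X)^*)\|_p$. So the linear map
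$x\mapsto j'(j(x)^*)^*$ is a complete isometry on $E$.

Thus \eqref{eq:SSA} holds in $S_p(L^q(N))$, and Corollary~\ref{cor:os}
applies. The last statement is the case $p=1$, $q=2$, because
$OH=L^2(\ell^\infty)$ and $L^1(\tilde N)$ is, as an operator space, the
predual of the opposite algebra of $\tilde N$.
\end{proof}

\section{Concluding remarks}

The theorem in \cite{Harremoes} uses one bounded state space and all its
affine self-maps. Theorem~\ref{thm:main} uses only translations, but it needs
additivity and complex matrices of all sizes. Numbers alone are not enough.
On $]0,\infty[$ every convex function with concave derivative has a regret
that is monotone under noise, and such a function need not be analytic.

The several variable L\"owner theorems \cite{Palfia,PTD} represent matrix
valued functions as compressed resolvents. What we add for gradients is the
trace and its uniqueness, which turns a scaling symmetry of the regret into a
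group of automorphisms. The recovery of moments from matrix units in
\eqref{eq:moments} is close to de la Salle's work on complete isometries
between subspaces of noncommutative $L^p$ spaces \cite{Salle}. The splitting
into $\Hs_0$ and $\Hs_1$ resembles the separation of the Gaussian part in a
L\'evy--Khintchine formula. We know of no earlier intrinsic criterion like
Corollary~\ref{cor:os}, and of no earlier completely isometric form of
Theorem~\ref{thm:embed}.

Equation \eqref{eq:fixed} is of the same kind as the fixed point equations of
operator valued free probability \cite{HRS}. Mai and Speicher \cite{MS}
expressed the determinant of a matrix valued semicircular element as an
infimum over scalar matrices, and this suggested Lemma~\ref{lem:side}.

Two limitations should be mentioned. We give no criterion for $p\ge4$.
Further, we do not control the algebra $\tilde N$ in
Theorem~\ref{thm:embed}, whereas the isomorphic embedding of $OH$ in
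\cite{HM} uses the hyperfinite factor of type $\mathrm{III}_1$. For $OH$ and
$p=1$ the algebra cannot be semifinite \cite{PisierOH}. So algebras of type
$\mathrm{III}$ are needed in Theorem~\ref{thm:Lp}, although its hypothesis
mentions only finite matrices.

\end{document}
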